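\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbf{Pr}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\bw}{\mathbf{w}}

\begin{document}

\title[Robust satisfiability of random $k$-SAT]{Robust satisfiability of random $k$-SAT up to the threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fix $k\geq 3$ and $0<\epsilon<1$, and let $F$ be a random $k$-CNF formula with $n$ variables and $(1-\epsilon)r_kn$ clauses, where $r_k$ is the satisfiability threshold. Gao, Liu and Xu bounded $r_3,\dots,r_7$ from below, and Achlioptas and Vorobyev have since determined $r_k$ exactly. The range of satisfiable densities therefore cannot be enlarged. We strengthen the conclusion throughout this range.

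Call a set $U$ of variables \emph{free} if a single assignment of the other variables satisfies every clause that does not lie entirely inside $U$. Thus $F$ is satisfiable exactly when the empty set is free. For $\delta=c_k\epsilon/\ln(e/\epsilon)$ we prove that, with high probability, every set $W$ of at most $\delta n$ variables lies in a free set of size at most $3|W|$. In particular, $F$ stays satisfiable when an adversary resets the signs of all occurrences of any $\delta n$ variables. For $\epsilon\leq 1/10$ we also show that the probability that $F$ is unsatisfiable, while all its subformulas on at most $\kappa_kn$ variables are satisfiable, is $\exp(-\Theta(\epsilon^2n))$. The positive constants $c_k$, $\kappa_k$ and those in $\Theta$ depend only on $k$.
\end{abstract}

\maketitle

\section{Introduction}

Fix $k\geq 3$ and a set $V$ of $n$ boolean variables. The random formula $F_k(n,m)$ is a list of $m$ clauses with $k$ positions each, and every position holds an independent uniform choice among the $2n$ literals. We round $m$ down when it is not an integer, and we write ``w.h.p.'' for ``with probability tending to one as $n\to\infty$''. Put
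\[
r_k=\sup\{r:\ F_k(n,rn)\text{ is satisfiable w.h.p.}\}.
\]

Achlioptas and Peres \cite{AP} proved that $r_k=2^k\ln 2-O(k)$ by a weighted second moment argument. Gao, Liu and Xu \cite{GLX} changed the weight of clauses with exactly one true literal and obtained
\begin{equation}\label{eq:glx}
r_3\geq 2.83,\quad r_4\geq 8.09,\quad r_5\geq 18.91,\quad r_6\geq 40.81,\quad r_7\geq 84.87 .
\end{equation}
For $k=3$, algorithms had already given $r_3\geq 3.52$ \cite{HS,KKL}. Coja-Oghlan and Panagiotou \cite{CP} located $r_k$ up to an error tending to zero with $k$, and Ding, Sly and Sun \cite{DSS} found it for all large $k$. In 2026 Carenini \cite{Ca} proved that the sharp threshold of Friedgut \cite{Fr} converges for every $k$; see also \cite{O1,Pa}. Achlioptas and Vorobyev \cite{AV} then identified the limit.

\begin{theorem}[\cite{Ca,Pa,AV}]\label{thm:known}
Let $k\geq 3$. Then $F_k(n,rn)$ is unsatisfiable w.h.p.\ for every $r>r_k$. Moreover $r_k$ equals the survey propagation prediction; for example, $r_3=4.26678\ldots$
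\end{theorem}

The first assertion is \cite[Theorem 1.1]{Pa}, stated there for our clauses and a Poisson number of them. In \cite{AV} the variables of a clause are distinct. This does not change the threshold, because $F_k(n,rn)$ has on average $O(1)$ clauses with a repeated variable, and none with probability bounded away from zero.

So no one can improve \eqref{eq:glx} beyond Theorem \ref{thm:known} by raising the numbers. What can be improved is the conclusion ``satisfiable w.h.p.'' It does not say whether satisfiability survives an adversary who sees the formula, nor how unlikely a failure is. Scott and Sorkin \cite{SS} showed that failures are typically caused by small subformulas, but only below the pure literal threshold. Up to $r_k$, the linear variance of the first unsatisfiable time \cite{O2} bounds the failure probability by $O(1/n)$.

In this paper we answer both questions for every $k\geq 3$ and every $r<r_k$. For $U\subseteq V$, let $F[U]$ consist of the clauses \emph{inside} $U$, that is, those with all their variables in $U$. Let $F^U$ be obtained from the remaining clauses by erasing every literal whose variable is in $U$. We say that $U$ is \emph{free} if $F^U$ is satisfiable. In that case one assignment of $V\setminus U$ completes \emph{every} solution of $F[U]$ to a solution of $F$. We say that $F$ is \emph{$s$-flexible} if every set of at most $s$ variables lies in a free set of at most $6s$ variables.

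\begin{theorem}\label{thm:main}
For every $k\geq 3$ there is $c>0$ with the following property. Fix $0<\epsilon<1$, and put
\[
F=F_k\big(n,(1-\epsilon)r_kn\big),\qquad \delta=\frac{c\,\epsilon}{\ln(e/\epsilon)} .
\]
\begin{enumerate}
\item[(a)] W.h.p.\ every $W\subseteq V$ with $|W|\leq\delta n$ lies in a free set of size at most $3|W|$.
\item[(b)] For all large $n$, $F$ is $\delta n$-flexible with probability at least $1-e^{-c\epsilon^2n}$.
\end{enumerate}
\end{theorem}

The case $W=\emptyset$ of (a) is satisfiability itself. Taking $W$ of linear size gives the following.

\begin{corollary}\label{cor:adv}
In the setting of Theorem \ref{thm:main}, w.h.p.\ the following hold for all $W\subseteq V$ with $|W|\leq\delta n$.
\begin{enumerate}
\item[(a)] $F$ remains satisfiable however one changes the signs of the individual occurrences of the variables in $W$.
\item[(b)] If $G$ is any formula on $W$ and $F\wedge G$ is unsatisfiable, then $G$ already contradicts some set of at most $2|W|$ clauses of $F$.
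\end{enumerate}
\end{corollary}

The probability that $F$ is unsatisfiable is not exponentially small, since $F$ contains two clauses $x\vee\dots\vee x$ and $\bar x\vee\dots\vee\bar x$ with probability polynomial in $1/n$. The next result gives the order of the exponent once small obstructions are set aside. We fix a small constant $\kappa=\kappa(k)>0$ in Section 2, and call $F$ \emph{locally satisfiable} if $F[U]$ is satisfiable whenever $|U|\leq\kappa n$.

\begin{theorem}\label{thm:sharp}
For every $k\geq 3$ there are $c,C>0$ with the following property. Fix $0<\epsilon\leq 1/10$ and let $F=F_k(n,(1-\epsilon)r_kn)$.
\begin{enumerate}
\item[(a)] For all large $n$,
\[
e^{-C\epsilon^2n}\leq\PP[F\text{ is locally satisfiable but unsatisfiable}]\leq e^{-c\epsilon^2n}.
\]
The upper bound holds for every fixed $0<\epsilon<1$.
\item[(b)] W.h.p.\ some set of at most $C\epsilon n$ variables lies in no free set of size at most $\kappa n$.
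\end{enumerate}
\end{theorem}

Thus, as $\epsilon\to0$, the exponent in Theorem \ref{thm:main}(b) has the right order, and $\delta$ is best possible up to the factor $\ln(e/\epsilon)$. The positive results come from an inequality for finite $n$, which does not refer to $r_k$.

\begin{theorem}\label{thm:finite}
For every $k\geq 3$ there are $c,C>0$ such that, for all integers $0\leq m\leq 2^kn$ and $1\leq t\leq n$, and for $s=ct/\ln(en/t)$,
\begin{equation}\label{eq:finite}
\PP[F_k(n,m+t)\text{ is satisfiable}]\cdot\PP[F_k(n,m)\text{ is not $s$-flexible}]\leq Ce^{-ct^2/n}.
\end{equation}
Let $m_n$ be the largest $m$ for which $F_k(n,m)$ is satisfiable with probability at least $1/2$. Then each of the following events has probability at most $Ce^{-ct^2/n}$:
\begin{itemize}
\item $F_k(n,m_n+1+t)$ is satisfiable;
\item $F_k(n,m_n-t)$ is locally satisfiable but unsatisfiable (for $t\leq m_n$).
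\end{itemize}
\end{theorem}

A window of width $O(\sqrt n)$ is known from \cite{O2}; the Gaussian tail bounds are, to our knowledge, new. Theorem \ref{thm:known} is used only for the lower bound in Theorem \ref{thm:sharp}(a), for Theorem \ref{thm:sharp}(b), and to give numerical values to $r_k$.

Several ingredients have a history. Comparisons of short clauses with full ones appear in \cite{Fr,AM,Ca} and drive the deletion arguments in \cite{O1,Pa}; Lemma \ref{lem:costly} is a multiplicative relative of them. Lemmas \ref{lem:sparse} and \ref{lem:safe} follow arguments from resolution lower bounds \cite{CS,BW}. Counting the runs of a repair procedure by decoding them backwards is Moser's idea \cite{Mo}. Lemma \ref{lem:noise} is a case of the reverse hypercontractive inequality of Mossel, Oleszkiewicz and Sen \cite{MOS}. The lower bound in Theorem \ref{thm:sharp}(a) is in the spirit of Wilson \cite{Wi}. The main new step is Proposition \ref{prop:repair}.

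\section{The Repair Method}

We set aside a few clauses and put them back one at a time. Most of them do little harm to the prospects of the formula. A harmful clause is satisfied by force, and this sends its neighbours to the queue. Since $k\geq3$, a harmful clause usually has a second literal that is also harmful and is never used again. Such literals are rare, so the queue empties except with exponentially small probability.

Throughout, $R=2^k$ and $m\leq Rn$, and constants depend only on $k$. Clauses are counted with their indices. We write $e(U)$ for the number of clauses inside $U$.

\medskip
\noindent{\bf Sparse Formulas.}
Fix $0<\eta\leq 1/2$ so small that $5R\eta^2\leq e^{-2}$ and $e(5R)^{2/3}\eta^{1/3}\leq 1/2$, and put $\kappa=\eta/2$. For $u\geq0$, call $F$ \emph{$u$-sparse} if
\[
e(U)\leq\tfrac23|U|+u\qquad\text{whenever }|U|\leq\eta n .
\]
This property does not depend on the signs of the literals.

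\begin{lemma}\label{lem:sparse}
There is a constant $C_1$ such that, for all $u\geq0$,
\[
\PP[F_k(n,m)\text{ is not $u$-sparse}]\leq C_1n^{-1/3}e^{-2u}.
\]
\end{lemma}

\begin{proof}
Let $1\leq a\leq\eta n$, and let $h$ be the least integer above $2a/3+u$. Some set of size $a$ has $h$ clauses inside it with probability at most
\[
\binom na\binom mh\Big(\frac an\Big)^{kh}
\leq\Big(\frac{en}a\Big)^a\Big(5R\frac{a^2}{n^2}\Big)^h
\leq e^{-2u}\Big(e(5R)^{2/3}\Big(\frac an\Big)^{1/3}\Big)^a .
\]
Here we used $k\geq 3$ and $em/h\leq 5Rn/a$. The last bracket is at most $1/2$, so the bound is $O(e^{-2u}2^{-a}(a/n)^{1/3})$. Now sum over $a$.
\end{proof}

We use Tarsi's lemma \cite{AL}: \emph{a minimally unsatisfiable CNF formula has more clauses than variables.} It gives at once that
\begin{equation}\label{eq:local}
\text{if $F$ is $0$-sparse and $|U|\leq\eta n$, then $F[U]$ is satisfiable.}
\end{equation}

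For $s>0$, let $\cB_s$ be the set of $s$-sparse formulas $F$ for which some $U_0\subseteq V$ with $|U_0|\leq 6s$ has the following property: $F^{U_0}$ is unsatisfiable, although every set of at most $\kappa n$ of its clauses is satisfiable. It is enough to show that $\cB_s$ is unlikely, by the next lemma.

\begin{lemma}\label{lem:closure}
Let $0\leq u\leq s$ and $6s\leq\kappa n$. If $F$ is $u$-sparse and $F\notin\cB_s$, then every $W$ with $|W|\leq s$ lies in a free set of size at most $3|W|+3u$.
\end{lemma}

\begin{proof}
Put $d(U)=|U|-e(U)$, and let $U$ minimize $d$ among the supersets of $W$ of size at most $\eta n$. Then $|U|/3-u\leq d(U)\leq d(W)\leq|W|$, so $|U|\leq 3|W|+3u\leq 6s$.

Suppose that $F^U$ has a minimally unsatisfiable subformula $Q$ with at most $\kappa n$ clauses, and let $N$ be its set of variables. Then $|N|<|Q|$, so $|U\cup N|\leq\eta n$. The clauses of $F$ that give rise to $Q$ are inside $U\cup N$ but not inside $U$. Hence $d(U\cup N)\leq d(U)+|N|-|Q|<d(U)$, a contradiction. So every set of at most $\kappa n$ clauses of $F^U$ is satisfiable. Since $F$ is $s$-sparse and not in $\cB_s$, the set $U$ is free.
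\end{proof}

Given $U_0$, call an assignment $\tau$ of some variables outside $U_0$ \emph{safe} if every set of at most $\kappa n$ clauses of $F^{U_0}$ is satisfied by some extension of $\tau$.

\begin{lemma}\label{lem:safe}
Let $F$ be $s$-sparse, let $\tau$ be safe, and let $U$ be the union of $U_0$ and the domain of $\tau$. Suppose that $k(2|U|+3s)+1\leq\kappa n$. If a clause $K$ of $F^{U_0}$ is not satisfied by $\tau$, then $K$ has a literal $\ell$ on a variable outside $U$ such that setting $\ell$ true keeps $\tau$ safe.
\end{lemma}

\begin{proof}
Suppose not. For each literal $\ell$ of $K$ on a variable $v\notin U$, choose a minimal set $Q_\ell$ of at most $\kappa n$ clauses that no extension of $\tau$ with $\ell$ true satisfies. After substituting these values, $Q_\ell$ is minimally unsatisfiable, so its set $N$ of remaining variables has $|N|<|Q_\ell|$. The corresponding clauses of $F$ are inside $U\cup\{v\}\cup N$, a set of size at most $|U|+|Q_\ell|\leq\eta n$. Sparsity gives $|Q_\ell|\leq\frac23(|U|+|Q_\ell|)+s$, that is, $|Q_\ell|\leq 2|U|+3s$.

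The sets $Q_\ell$ and the clause $K$ together have at most $k(2|U|+3s)+1\leq\kappa n$ clauses, and no extension of $\tau$ satisfies them all. This contradicts the safety of $\tau$.
\end{proof}

\noindent{\bf Weighting a Formula by Its Lifetime.}
Fix the constants
\begin{equation}\label{eq:constants}
\lambda=2+2\ln(k^2+1),\qquad \Gamma=2kRe^{\lambda},\qquad b=\tfrac12e^{-3\Gamma},\qquad\theta=\tfrac12b^k .
\end{equation}
For any CNF formula $G$ on $V$, let $Z_j(G)$ be the probability that $G$ is satisfiable after $j$ fresh random $k$-clauses are added to it. The \emph{weight} of $G$ is
\[
\Psi(G)=\max_{j\geq0}\,e^{\theta j}Z_j(G).
\]
The maximum exists, because $Z_j(G)\leq2^n(1-2^{-k})^j$ and $\theta<2^{-k}$. The weight is positive only if $G$ is satisfiable, and it does not decrease when the set of solutions of $G$ grows. A literal $\ell$ is \emph{costly} for $G$ if $\Psi(G\wedge\ell)<\Psi(G)/(2k)$.

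\begin{lemma}\label{lem:costly}
If $\Psi(G)>1$, then at most $2bn$ literals are costly for $G$.
\end{lemma}

\begin{proof}
Let $\beta$ be the fraction of costly literals, and let $K=\ell_1\vee\dots\vee\ell_k$ be a random clause. Since $Z_0(G)\leq1$, the maximum defining $\Psi(G)$ is attained at some $j\geq1$. Therefore
\[
\Psi(G)=e^{\theta j}\,\EE[Z_{j-1}(G\wedge K)]\leq e^\theta\,\EE[\Psi(G\wedge K)].
\]
Always $\Psi(G\wedge K)\leq\Psi(G)$, and a union bound gives $\Psi(G\wedge K)\leq\sum_i\Psi(G\wedge\ell_i)$. With probability $\beta^k$ all the $\ell_i$ are costly, and then $\Psi(G\wedge K)\leq\Psi(G)/2$. Hence $1\leq e^\theta(1-\beta^k/2)\leq e^{\theta-\beta^k/2}$, which gives $\beta\leq b$.
\end{proof}

\noindent{\bf The Repair and Its Probability.}
For $D\subseteq\{1,\dots,m\}$, let $F-D$ be $F$ without the clauses whose indices are in $D$.

\begin{proposition}\label{prop:repair}
Let $T$ be an integer with $1\leq T\leq\kappa n/(4k)$, and let $0<s\leq n$ satisfy
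\begin{equation}\label{eq:sT}
s\big(21\Gamma+6\ln(n/s)\big)\leq T/2 .
\end{equation}
Then for every fixed $D$ with $|D|\leq T/2$, the formula $F=F_k(n,m)$ satisfies
\[
\PP\big[F\in\cB_s\text{ and }\Psi(F-D)>(2k)^T\big]\leq e^{-T/2}.
\]
\end{proposition}

\begin{proof}
Note that \eqref{eq:sT} implies $15s\leq T$. Fix $U_0$ with $|U_0|\leq6s$. Let $\mathcal E$ be the set of formulas $F$ such that $F$ is $s$-sparse, $\Psi(F-D)>(2k)^T$, the formula $F^{U_0}$ is unsatisfiable, and the empty assignment is safe. We shall prove that
\begin{equation}\label{eq:E}
\PP[\mathcal E]\leq e^{-T+21\Gamma s}.
\end{equation}
There are at most $(en/6s)^{6s}\leq(n/s)^{6s}$ choices of $U_0$, so \eqref{eq:E} and \eqref{eq:sT} give the proposition.

\smallskip
\emph{Step 1: the procedure.}
Let $F\in\mathcal E$. We maintain a safe assignment $\tau$, initially empty. Let $U$ be the union of $U_0$ and the current domain of $\tau$, and call a literal \emph{open} if its variable is outside $U$. Each clause is \emph{settled}, \emph{pending} or \emph{active}. At the start, the clauses inside $U_0$ are settled. Any other clause is pending if it meets $U_0$ or its index is in $D$, and is active otherwise. At all times, $G$ denotes the conjunction of the active clauses, each reduced to its open literals.

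In one step we take the pending clause $K$ of least index, and do one of two things.
\begin{itemize}
\item \emph{Restore.} If $K$ has an open literal that is not costly for $G$, make $K$ active. Write down the letter $0$.
\item \emph{Force.} Otherwise let $j$ be the first position of $K$ holding an open literal $\ell$ that can be set true while keeping $\tau$ safe. Let $j'$ be the first other position of $K$ holding an open literal, with $j'=0$ if there is none. Write down the letter $(j,j')$ and set $\ell$ true. All clauses containing $\ell$ become settled. All remaining active clauses containing $\bar\ell$ become pending.
\end{itemize}
If $j'\neq0$, we call position $j'$ of $K$ a \emph{spare}. The literal in it is costly for the formula $G$ at the beginning of that step.

We claim that the procedure runs for $T$ steps. During these steps $|U|\leq6s+T$, so
\[
k(2|U|+3s)+1\leq 3kT+1\leq\kappa n .
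\]
A pending clause is not inside $U_0$ and is not satisfied by $\tau$, so Lemma \ref{lem:safe} supplies the position $j$ whenever it is needed. Initially $G$ is a subformula of $F-D$. Restoring a clause divides $\Psi(G)$ by at most $2k$, and forcing only removes clauses from $G$. Hence $\Psi(G)>1$ throughout. If at some time no clause were pending, then a solution of $G$ together with $\tau$ would satisfy $F^{U_0}$, which is impossible. This proves the claim.

We stop after $T$ steps. The result is a word $\bw$ of length $T$ over an alphabet of $k^2+1$ letters. Let $\mathcal E_\bw$ be the set of $F\in\mathcal E$ that produce $\bw$, and suppose that it is not empty. Let $x$ and $y$ count the letters $(j,j')$ of $\bw$ with $j'\neq0$ and with $j'=0$, respectively. The final set $U$ has size
\[
a=|U_0|+x+y\leq 2T\leq\kappa n\leq n/2 .
\]
A clause forced without a spare ends up inside $U$, and no clause is forced twice. So $y\leq e(U)\leq 2a/3+s$, and therefore
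\begin{equation}\label{eq:a}
a\leq3x+21s .
\end{equation}

\smallskip
\emph{Step 2: each spare gains a factor $2b$.}
The word $\bw$ can be \emph{replayed} on an arbitrary formula, without looking at weights or safety. Start from the initial state described above. At each step take the pending clause of least index. Make it active if the letter is $0$. If the letter is $(j,j')$, set its $j$th literal true and update the clauses as in a forcing step. The replay fails if no clause is pending, or if that literal is not open. Let $\mathcal R_\bw$ be the set of formulas on which it does not fail. We show that
\begin{equation}\label{eq:switch}
\PP[\mathcal E_\bw]\leq(2b)^x\,\PP[\mathcal R_\bw].
\end{equation}

Given $F\in\mathcal E_\bw$, replace the literal in each of its $x$ spares by any literal whose variable is outside the final set $U$. Call each resulting formula $\widetilde F$ a \emph{variant} of $F$. There are $(2(n-a))^x\geq n^x$ variants.

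The replay of $\bw$ on $\widetilde F$ passes through the same assignments and clause states as the procedure on $F$. Indeed, consider a clause with a spare. Up to the step at which this clause is forced, the literal in the spare is open both in $F$ and in $\widetilde F$, so it has no effect on the state. At that step the literal set true is in another position, and the clause becomes settled for good. The assertion follows by induction on the steps. In particular $\widetilde F\in\mathcal R_\bw$.

Conversely, fix $\widetilde F\in\mathcal R_\bw$, and let us count the $F\in\mathcal E_\bw$ of which it is a variant. The replay determines the assignment and the clause states at all times, and also the locations of the spares. It remains to recover the literals in the spares, which we do from the last to the first. When a clause is forced, it is not active, and neither is any clause forced earlier. So the formula $G$ at the beginning of that step involves only later spares, and these have already been recovered. Thus $G$ is known. The missing literal is costly for $G$, and $\Psi(G)>1$, so Lemma \ref{lem:costly} leaves at most $2bn$ choices. Hence $\widetilde F$ is a variant of at most $(2bn)^x$ formulas in $\mathcal E_\bw$.

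Counting the pairs $(F,\widetilde F)$ in two ways gives $n^x|\mathcal E_\bw|\leq(2bn)^x|\mathcal R_\bw|$. All formulas are equally likely, so \eqref{eq:switch} follows.

\smallskip
\emph{Step 3: a long replay needs many occurrences.}
Replay $\bw$ on a uniformly random formula, exposing it as follows. For each variable of $U_0$ in turn, expose the positions that hold it, with their signs. At a forcing step, first expose the literal to be set true, and then all further positions that hold its variable, with their signs. The state of the replay is determined by what has been exposed. Let $N_1,\dots,N_a$ be the numbers of positions found for the successive variables, not counting the position of the forced literal. After a failure, set the remaining $N_i$ to zero.

Given the past, the unexposed positions are independent and uniform over the literals of the variables not yet searched for, and there are at least $n/2$ such variables. So each $N_i$ is conditionally dominated by a binomial variable with parameters $km$ and $2/n$. It follows that
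\[
\EE\big[e^{\lambda(N_1+\dots+N_a)}\big]\leq\exp\big(2kR(e^\lambda-1)a\big)\leq e^{\Gamma a}.
\]
Each step removes a clause from the pending set. A clause enters that set either at the start because its index is in $D$, or because of a position counted by some $N_i$. Each position causes at most one entry. So on $\mathcal R_\bw$ we have $N_1+\dots+N_a\geq T-|D|\geq T/2$, and Markov's inequality gives
\begin{equation}\label{eq:replay}
\PP[\mathcal R_\bw]\leq e^{\Gamma a-\lambda T/2}.
\end{equation}

By \eqref{eq:a}, \eqref{eq:switch}, \eqref{eq:replay} and the choice of $b$,
\[
\PP[\mathcal E_\bw]\leq(2be^{3\Gamma})^x\,e^{21\Gamma s-\lambda T/2}=e^{21\Gamma s-\lambda T/2}.
\]
There are $(k^2+1)^T=e^{\lambda T/2-T}$ words. Summing over them proves \eqref{eq:E}.
\end{proof}

\noindent{\bf Combining Repair with Resampling.}
Proposition \ref{prop:repair} concerns a fixed set $D$. A union bound over $D$ would lose a logarithm in the final exponent. We take $D$ at random instead, using the following case of \cite{MOS}. We include a proof.

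\begin{lemma}\label{lem:noise}
Let $X$ be uniform on a finite product $\Omega^m$, and let $0<p\leq1$. Obtain $X'$ and $X''$ from $X$ by two independent applications of the following operation: resample each coordinate independently with probability $p$. Then for all $\mathcal A,\cB\subseteq\Omega^m$,
\[
\PP[X'\in\cB,\ X''\in\mathcal A]\geq\big(\PP[X\in\mathcal A]\,\PP[X\in\cB]\big)^{1/p}.
\]
\end{lemma}

\begin{proof}
Write $Mf(X)=\EE[f(X')\mid X]$ and $\|f\|_p=(\EE f^p)^{1/p}$. We show that for positive $f$,
\begin{equation}\label{eq:rev}
\EE\ln Mf\geq\ln\|f\|_p .
\end{equation}

Let $m=1$ and normalize so that $\EE f=1$. Then $Mf=(1-p)f+p$. For $z>0$ put $\zeta=(1-p)z+p$ and
\[
h(z)=\ln\zeta-\frac{z^p-1}p+p(z-1),\qquad h'(z)=\frac{1-p}\zeta-z^{p-1}+p .
\]
We use the weighted AM--GM inequality twice. If $z\leq1$, then $z^{1-p}\leq\zeta\leq1$, so $h'(z)\leq p-p/\zeta\leq0$. If $z\geq1$, then $z^{p-1}\leq(1-p)/z+p\leq(1-p)/\zeta+p$, so $h'(z)\geq0$. Thus $h\geq h(1)=0$, and
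\[
\EE\ln Mf\geq(\EE f^p-1)/p\geq\ln\|f\|_p .
\]

For $m>1$ write $M=M_1M_2$, where $M_1$ acts on the first coordinate and $M_2$ on the others. Let $g$ be $\|f\|_p$ taken in the first coordinate only. Apply the case $m=1$ to $M_2f$, and use the concavity of $\|\cdot\|_p$ on positive functions. This gives $\EE\ln Mf\geq\EE\ln M_2g$. By induction the right side is at least $\ln\|g\|_p=\ln\|f\|_p$, which proves \eqref{eq:rev}.

By continuity \eqref{eq:rev} holds for indicators of nonempty sets. The probability in the lemma is $\EE[M\mathbf 1_{\mathcal A}\cdot M\mathbf 1_{\cB}]$, and by Jensen's inequality this is at least $\exp(\EE\ln M\mathbf 1_{\mathcal A}+\EE\ln M\mathbf 1_{\cB})$.
\end{proof}

\begin{proposition}\label{prop:product}
There are constants $0<c_0\leq\kappa/6$ and $C_0$ such that, for all integers $m\leq Rn$ and $1\leq t\leq n$, and all $0<s\leq c_0t/\ln(en/t)$,
\[
\PP[F_k(n,m+t)\text{ is satisfiable}]\cdot\PP[F_k(n,m)\in\cB_s]\leq C_0e^{-c_0t^2/n}.
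\]
\end{proposition}

\begin{proof}
Put $\gamma=\min\{\theta/(2\ln(2k)),\,\kappa/(4k)\}$ and $T=\lfloor\gamma t\rfloor$. If $T=0$, then $t^2/n\leq t<1/\gamma$, and the bound holds once $C_0$ is large. So assume $T\geq1$, which gives $T\geq\gamma t/2$.

We first check \eqref{eq:sT}. Its left side increases with $s$ on $(0,n]$. Let $\Lambda=\ln(en/t)\geq1$. At $s=c_0t/\Lambda$ we have $\ln(n/s)\leq\ln(1/c_0)+2\Lambda$, so the left side is at most
\[
c_0t\big(21\Gamma+6\ln(1/c_0)+12\big).
\]
This is at most $\gamma t/4\leq T/2$ when $c_0$ is small.

Let $\mathcal A$ be the set of formulas with $m$ clauses and weight greater than $(2k)^T$. Outside $\mathcal A$ we have $Z_t\leq e^{-\theta t}(2k)^T\leq e^{-\theta t/2}$. Hence
\begin{equation}\label{eq:A}
\PP[F_k(n,m+t)\text{ is satisfiable}]=\EE[Z_t(F_k(n,m))]\leq\PP[\mathcal A]+e^{-\theta t/2}.
\end{equation}

Apply Lemma \ref{lem:noise} with $\Omega$ the set of clauses and $p=T/(16Rn)$. Let $D$ be the set of indices resampled in at least one of $X'$ and $X''$. Then $|D|$ is binomial with mean at most $2pm\leq T/8$, so
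\[
\PP[|D|>T/2]\leq e^{-T/2+(e-1)T/8}\leq e^{-T/4}.
\]
Given $D$, the formula $X'$ is uniform. Also $X'-D=X''-D$, so $X''\in\mathcal A$ implies $\Psi(X'-D)>(2k)^T$. By Proposition \ref{prop:repair},
\[
\PP[X'\in\cB_s,\ X''\in\mathcal A]\leq e^{-T/2}+e^{-T/4}\leq2e^{-T/4}.
\]
Lemma \ref{lem:noise} now yields
\[
\PP[\mathcal A]\,\PP[\cB_s]\leq(2e^{-T/4})^p\leq2\exp\Big(-\frac{\gamma^2t^2}{256Rn}\Big).
\]
Combine this with \eqref{eq:A} and $t\geq t^2/n$, and decrease $c_0$ if necessary.
\end{proof}

\section{Use of the Method}

We use three simple facts. First, $z\ln(e/z)\leq1$ for $0<z\leq1$. Second, $1\leq r_k\leq2^k\ln2$. The lower bound follows from \eqref{eq:glx} by keeping three literals of each clause, and the upper bound from the first moment. Third, by the definition of a free set,
\begin{equation}\label{eq:flexsat}
\text{if $6s\leq\kappa n$, an $s$-flexible, locally satisfiable formula is satisfiable.}
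\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
Take $c=c_0$, so that $ct^2/n\leq s\leq\kappa n/6$. By Lemma \ref{lem:closure} with $u=s$, a formula that is not $s$-flexible either lies in $\cB_s$ or is not $s$-sparse. So \eqref{eq:finite} follows from Proposition \ref{prop:product} and Lemma \ref{lem:sparse}.

For the two tail bounds we may assume that $n$ is large, by increasing $C$. The first moment gives $m_n+1\leq2^kn$. By Lemma \ref{lem:sparse}, \eqref{eq:local} and \eqref{eq:flexsat}, the formula $F_k(n,m_n+1)$ fails to be $s$-flexible with probability at least $1/2-C_1n^{-1/3}\geq1/4$. The first tail bound is therefore \eqref{eq:finite} with $m=m_n+1$. The second follows from \eqref{eq:finite} with $m=m_n-t$ and \eqref{eq:flexsat}. In both cases $C$ grows by a factor of at most $4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $c=c_0/10$, $m=\lfloor(1-\epsilon)r_kn\rfloor$ and $t=\lfloor\epsilon n/2\rfloor$. Then $m+t\leq(r_k-\epsilon/2)n$, so $F_k(n,m+t)$ is satisfiable w.h.p. For large $n$ we have $t\geq\epsilon n/3$, and hence
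\[
\frac{c_0t}{\ln(en/t)}\geq\frac{c_0\epsilon n}{3\ln(3e/\epsilon)}\geq\frac{c_0\epsilon n}{7\ln(e/\epsilon)}\geq\delta n .
\]
Proposition \ref{prop:product} with $s=\delta n$ gives, for large $n$,
\begin{equation}\label{eq:Bfinal}
\PP[F\in\cB_{\delta n}]\leq2C_0e^{-c_0\epsilon^2n/9}.
\end{equation}
Since $F$ is $0$-sparse w.h.p., Lemma \ref{lem:closure} with $u=0$ proves (a).

For (b), note that $\delta\geq c\epsilon^2$. So $F$ fails to be $\delta n$-sparse with probability at most $C_1e^{-2c\epsilon^2n}$. The sum of this bound and \eqref{eq:Bfinal} is at most $e^{-c\epsilon^2n}$ for large $n$. Now apply Lemma \ref{lem:closure} with $u=\delta n$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:adv}]
W.h.p.\ $F$ is $0$-sparse and has the property in Theorem \ref{thm:main}(a). Given $W$, choose a free set $U\supseteq W$ with $|U|\leq3|W|\leq\eta n$.

Changing signs on $W$ affects neither $F^U$ nor sparsity. By \eqref{eq:local} the changed clauses inside $U$ have a solution, and a solution of $F^U$ completes it. This proves (a).

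For (b), any solution of $F[U]\wedge G$ would be completed in the same way to a solution of $F\wedge G$. So $G$ contradicts $F[U]$, which has at most $\frac23|U|\leq2|W|$ clauses.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
The upper bound in (a) follows from Theorem \ref{thm:main}(b) and \eqref{eq:flexsat}.

For the lower bound put $r=(1-\epsilon)r_k$, $m=\lfloor rn\rfloor$ and $g=\lfloor2\epsilon n\rfloor$. Define a law $\mu$ on formulas as follows. Choose a uniform set $I\subseteq V$ of size $g$, and fill the $km$ positions with independent uniform literals on $V\setminus I$. If $N$ is the number of variables absent from $F$, then
\begin{equation}\label{eq:ratio}
\frac{\mu(F)}{\PP[F]}=\frac{\binom Ng}{\binom ng}\Big(1-\frac gn\Big)^{-km}\leq\Big(\frac Nn\Big)^g\Big(1-\frac gn\Big)^{-km}.
\end{equation}
The density $m/(n-g)$ tends to $r_k(1-\epsilon)/(1-2\epsilon)$, which lies strictly between $r_k$ and $2^k$. So under $\mu$ the formula is w.h.p.\ unsatisfiable, by Theorem \ref{thm:known}. It is also w.h.p.\ locally satisfiable, by Lemma \ref{lem:sparse} and \eqref{eq:local} applied to $n-g\geq n/2$ variables.

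Under $\mu$ the mean of $N$ is at most $g+ne^{-km/n}$. Given $I$, changing one position changes $N$ by at most one. Hence w.h.p.\ $N/n\leq e^{-kr}+3\epsilon$. On this event, using $-\ln(1-z)\leq z+z^2$ for $0\leq z\leq1/2$, the logarithm of \eqref{eq:ratio} is at most
\[
g\big(-kr+3\epsilon e^{kr}\big)+krn\Big(\frac gn+\frac{g^2}{n^2}\Big)\leq\big(6e^{kR}+4kR\big)\epsilon^2n .
\]
The intersection of these three events has $\mu$-probability $1-o(1)$. Its probability under the uniform law is therefore at least $e^{-C\epsilon^2n}$ for large $n$, if $C>6e^{kR}+4kR$.

For (b), add $\lceil2\epsilon r_kn\rceil$ fresh random clauses to $F$, and call the result $F'$. Its density tends to $(1+\epsilon)r_k\in(r_k,2^k)$, so w.h.p.\ $F'$ is unsatisfiable and locally satisfiable. Let $W$ be the set of variables of the new clauses. Then $|W|\leq2kR\epsilon n\leq C\epsilon n$ for large $n$. If some $U\supseteq W$ with $|U|\leq\kappa n$ were free in $F$, then solutions of $F'[U]$ and $F^U$ would combine to a solution of $F'$. So w.h.p.\ no such $U$ exists.
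\end{proof}

For $k=3,\dots,7$, the table compares the densities up to which \cite{GLX} proves satisfiability with those up to which Theorem \ref{thm:main} and Corollary \ref{cor:adv} hold. The second row is not ours. It lists approximate values of $r_k$, given by Theorem \ref{thm:known} and the numerical survey propagation thresholds of \cite{MMZ}.

\begin{center}
\begin{tabular}{lccccc}
$k$ & 3 & 4 & 5 & 6 & 7\\
\hline
bound \eqref{eq:glx} & 2.83 & 8.09 & 18.91 & 40.81 & 84.87\\
$r_k$ (approximately) & 4.267 & 9.931 & 21.117 & 43.37 & 87.79
\end{tabular}
\end{center}

\end{document}
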